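# Honest calibration of pointwise confidence bands: a staircase in the smoothness of the regression mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pointwise confidence band can be calibrated by inflating its critical point until nominal coverage is reached at all but a given fraction of points. The ideal inflation is determined by a quantile of the distribution of bias along the design interval. We ask how closely this ideal can be approached when coverage must hold uniformly over a Hölder class of order $s$. For local linear estimators the exact asymptotic answer is a step function of $s$, whose jumps lie among the points $1, 3/2, 5/3, 7/4,\ldots$. Between $2-1/j$ and $2-1/(j+1)$ the quantile has to be replaced by its Chebyshev–Markov bound based on $2j$ moments. A single calibration, which knows neither the Hölder class nor the error distribution, is honest for every $s>1$, attains every step, and attains the ideal value when $s=2$.

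## 1. Introduction

### 1.1. Motivation

Hall and Horowitz (2013) proposed keeping a conventionally smoothed regression estimator, bias included, and surrounding it by $t$ standard errors. The multiplier $t$ is computed from the data, with the aim that coverage probability be at least $1-\alpha$ on a proportion $1-\xi$ of the interval. For that purpose one need not know the bias at any particular point. Only the *distribution* of its values matters.

This raises a question that does not seem to have been addressed. How much of the bias distribution can be learned, and hence how small can $t$ be, if the coverage statement is to be honest, that is, uniform over a class of regression means?

### 1.2. Features of our results, and competing methods

Consider a local linear estimator with bandwidth of size $n^{-1/5}$, and a Hölder class of order $s$. The answer is as follows.

- If $s<1$, no bounded multiplier will do.
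- If $2-1/j<s<2-1/(j+1)$, the smallest attainable multiplier is the one needed for the worst distribution compatible with the first $2j$ moments of the bias.
- If $s=2$, we can do as well as if the bias distribution were known.

Thus raising smoothness from $1.01$ to $1.49$ is worth nothing asymptotically, whereas raising it from $1.49$ to $1.51$ narrows the band by between 19% and 32% in the examples of Section 3. Whenever the bias distribution has infinite support there are infinitely many jumps. We prove these results for local polynomials of every odd degree.

The lower bounds apply even to methods that know the Hölder class. The upper bounds are attained by one method that does not, and that needs only finite error variance. By comparison, Hall and Horowitz (2013) and Calonico, Cattaneo and Farrell (2018) treat a fixed function with more smoothness than the estimator exploits, while Armstrong and Kolesár (2020) obtain honesty from a known smoothness bound.

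### 1.3. Intuition

In the local linear case the standard error is of size $h^2$, where $h$ is the bandwidth. Add to the regression mean a ripple of that height, varying over cells of length $\ell\ll h$. The estimator smooths the ripple away, so all of it becomes bias.

The squared signal-to-noise ratio in one cell is only $\ell/h$. However, on pooling the $1/\ell$ cells, the $k$th moment of the heights can be recovered if $\ell^{-1}(\ell/h)^k\to\infty$. Smoothness $s$ allows $\ell$ to be as small as $h^{2/s}$, so the $k$th moment is available when $s>2-2/k$. An odd moment is of no use until the next even one is available, since a tiny, distant mass can alter it at will. This leaves the thresholds $2-1/j$.

### 1.4. Literature review

Honest confidence sets go back to Li (1989). Low (1997) and Genovese and Wasserman (2008) showed that intervals and bands with conventional coverage cannot adapt to smoothness. Coverage averaged over the interval was studied by Wahba (1983) and Nychka (1988).

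Three lines of work are closest to ours. First, Cai, Low and Ma (2014) found rates of convergence for bands that may miss a small set of points. Their bands adapt over a factor of two in smoothness, as do the $L_2$ balls of Robins and van der Vaart (2006). That factor is our first threshold. The later thresholds affect the constant, and cannot be seen in rates.

Second, Armstrong, Kolesár and Plagborg-Møller (2022) secure average coverage by maximising noncoverage over bias distributions with given moments. We borrow that idea. In their method the user chooses the number of moments. Here it is dictated by smoothness, and the resulting bound is shown to be the best possible among all calibrations.

Third, Lepski, Nemirovski and Spokoiny (1999) showed that for even $k$ an $L_k$ norm can be estimated at rate $n^{-s/(2s+1-1/k)}$; see also Han, Jiao and Mukherjee (2020). Comparing this rate with $n^{-2/5}$ gives the number $2-2/k$, which also appears in Carpentier's (2013) study of $L_k$ confidence sets. There each norm has its own threshold. Here all the even thresholds arise in one problem.

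Our lower bound uses the moment-matching technique of Lepski, Nemirovski and Spokoiny (1999), with a Hermite expansion as in Cai and Low (2011) and Wu and Yang (2020). For Chebyshev–Markov bounds see Karlin and Studden (1966).

## 2. Methodology

### 2.1. Model

We observe
$$Y_i=g(X_i)+\varepsilon_i,\qquad 1\le i\le n,$$
where the errors are independent and identically distributed with mean zero and variance $\sigma^2$. We condition on the design and label it so that $X_1\le\cdots\le X_n$. It lies in a compact interval $\mathcal I$ whose interior contains $\mathcal R=[0,1]$, the region on which the band is wanted. Lebesgue measure on $\mathcal R$ is denoted by $\lambda$.

Write $s=r+\nu$, with $r\ge0$ an integer and $0<\nu\le1$. The class $\mathcal H(s,L)$ consists of functions on $\mathcal I$ for which $|g^{(i)}|\le L$ when $1\le i\le r$, and $|g^{(r)}(x)-g^{(r)}(y)|\le L|x-y|^\nu$.

### 2.2. Calibrated bands and the distribution of bias

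Fix an even integer $p\ge2$. Let $\hat g(x)=\sum_i w_i(x)Y_i$ be the local polynomial estimator of degree $p-1$, with kernel $K$ and bandwidth $h=cn^{-1/(2p+1)}$, where $c>0$. Put $v(x)^2=\sum_i w_i(x)^2$, and estimate $\sigma^2$ by
$$\hat\sigma^2=\frac1{2(n-1)}\sum_{i=2}^n(Y_i-Y_{i-1})^2 .$$

A *multiplier* is any nonnegative statistic $\tilde t$. It determines the band $\hat g(x)\pm\tilde t\hat\sigma v(x)$, whose coverage at $x$ is
$$\pi_g(x)=\Pr\nolimits_g\{|\hat g(x)-g(x)|\le\tilde t\hat\sigma v(x)\}.$$
Fix $\alpha,\xi\in(0,1)$. We call $\tilde t$ *honest* over $\mathcal H$ if, for each $\eta>0$,
$$\limsup_{n\to\infty}\ \sup_{g\in\mathcal H}\ \lambda\{x:\pi_g(x)<1-\alpha-\eta\}\le\xi.\tag{2.1}$$

Define the linear operator
$$D\varphi(x)=v(x)^{-1}\Big\{\sum_i w_i(x)\varphi(X_i)-\varphi(x)\Big\}.$$
The standardised bias is $b_g=Dg/\sigma$. The *bias distribution* $P_g$ is the distribution of $b_g$ under $\lambda$.

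Put $\Psi(t,u)=\Phi(t-u)-\Phi(-t-u)$, where $\Phi$ is the standard normal distribution function. This increases with $t$ and decreases with $|u|$. For $u\ge0$ let $\chi(u)$ solve $\Psi\{\chi(u),u\}=1-\alpha$. Then $\chi$ is continuous and increases to $\chi(\infty)=\infty$. Asymptotically, coverage at $x$ requires the multiplier $\chi(|b_g(x)|)$.

### 2.3. The algorithm

Let $J=J_n$ be a positive integer and put $\delta=(\log n)^{-1/8}$. Write $m_i(Q)$ for the $i$th moment of a distribution $Q$.

**Step 1. Interlaced subsamples.** Let $N=\lfloor n/(2J)\rfloor$. For $1\le a\le N$ and $1\le k\le2J$, put $U_a=X_{2J(a-1)+1}$ and $Y_{ak}=Y_{2J(a-1)+k}$.

**Step 2. Pilot estimators of bias.** For $1\le j\le J$ define
$$\ell_j=h^{2j/(2j-1)}\log n.$$
Let $\tilde g_{jk}$ be the local polynomial estimator, of degree $p-1$ and bandwidth $\ell_j$, computed from the pairs $(U_a,Y_{ak})$, $1\le a\le N$. Put $\tilde\beta_{jk}=D\tilde g_{jk}$. Apart from scaling, this is the bootstrap estimator of the bias of $\hat g$ obtained by resampling around $\tilde g_{jk}$.

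**Step 3. Moments.** For $1\le i\le 2j$ compute
$$\hat m_{ji}=\int_{\mathcal R}\tilde\beta_{j1}\cdots\tilde\beta_{ji}.$$
Let $\hat{\mathcal Q}_j$ be the set of distributions $Q$, with finite $2j$th moment, such that
$$|m_i(Q)-\hat m_{ji}|\le\delta\{1+m_{2j}(Q)\},\qquad1\le i\le2j.$$

**Step 4. Unresolved bias.** Compute
$$\hat d_j=\int_{\mathcal R}(\tilde\beta_{11}-\tilde\beta_{j1})(\tilde\beta_{12}-\tilde\beta_{j2}),\qquad \hat\rho_j=\delta+\{(\hat d_j+\delta)_+/(1-\delta)\}^{1/2}.$$

**Step 5. Quantile bounds.** Let $\hat q_j$ be the infimum of $u+u'$ over all $u,u'>0$ satisfying
$$\sup_{Q\in\hat{\mathcal Q}_j}Q(|z|\ge u)+(\hat\rho_j/u')^2<\xi,\tag{2.2}$$
an empty supremum being zero.

**Step 6. Final band.** Put $\hat q=\min_{j\le J}\hat q_j$ and use the multiplier $\hat t=\chi(\hat q/\hat\sigma)$. If a quantity above is undefined, take $\hat t=0$.

### 2.4. Three remarks on the algorithm

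**Remark 1 (Adaptation).** Higher moments require coarser pilots, and a coarse pilot may overlook part of the bias. Step 4 measures the overlooked part in $L_2$, using the finest pilot. Consequently every $\hat q_j$ is a valid bound, whether or not $g$ is smooth enough to make it a good one. That is why we may take the minimum.

**Remark 2 (The bootstrap calibration).** Corollary 4.1 of Hall and Horowitz (2013) shows that their method works, to first order, with a quantile of $|b_g+\Delta|$. Here $\Delta$ is rapidly varying Gaussian noise whose variance does not vanish.

Adding noise can lower a quantile. Suppose a distribution has mass $\omega\in(\xi,2\xi)$ at a large point $u$, and the rest at zero. After convolution with a fixed centred normal law, $\{|z|\ge u\}$ has mass close to $\omega/2<\xi$. We therefore remove the noise, and do not rely on the conservatism asserted in their Corollary 4.2.

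**Remark 3 (Computation).** The constraints in Step 3 are linear in $Q$, so the supremum in (2.2) is a linear programme. The logarithmic tuning constants are chosen to suit the proofs. We make no claim about their performance in moderate samples.

## 3. Numerical properties

### 3.1. Heights of the steps

Let $P$ be a compactly supported distribution. For $1\le j<\infty$ define
$$\mathcal M_j(P)=\{Q:\ m_i(Q)=m_i(P)\text{ for }i<2j,\ \ m_{2j}(Q)\le m_{2j}(P)\}.$$
Let $\mathcal M_0(P)$ contain all distributions, and let $\mathcal M_\infty(P)=\{P\}$. Put
$$q_j(P)=\sup\{u\ge0:\ Q(|z|\ge u)\ge\xi\text{ for some }Q\in\mathcal M_j(P)\},\qquad t_j(P)=\chi\{q_j(P)\}.$$
Then $t_0=\infty$. The number $q_\infty(P)$ is the upper $\xi$-quantile of absolute bias, and $t_\infty(P)$ is the ideal multiplier.

### 3.2. Examples

If $P$ is symmetric, and for the second formula $\xi m_4\le m_2^2$, then
$$q_1^2=m_2/\xi,\qquad q_2^2=m_2+\{(m_4-m_2^2)(1-\xi)/\xi\}^{1/2}.$$
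These are the Markov and Cantelli bounds for $z^2$. They are attained by symmetric distributions under which $z^2$ takes at most two values.

Table 1 evaluates the multipliers when $p=2$, $\alpha=0.05$, $\xi=0.1$ and $m_2=1/4$. This value of $m_2$ is the usual ratio of squared bias to variance at the optimal bandwidth. The column headings anticipate Corollary 4.1.

*Table 1. Smallest honest multiplier (limiting values, not simulations).*

| Bias distribution | $s<1$ | $1<s<3/2$ | $3/2<s<5/3$ | $s=2$ |
|---|---|---|---|---|
| Two-point | ∞ | 3.23 | 2.18 | 2.18 |
| Arcsine | ∞ | 3.23 | 2.53 | 2.35 |
| Uniform | ∞ | 3.23 | 2.61 | 2.43 |

## 4. Theoretical properties

### 4.1. Theoretical background

We assume throughout that:

- (a) the error distribution is fixed, and $0<\sigma^2<\infty$;
- (b) the empirical distribution function of the design is uniformly within $O(n^{-1/2}\log n)$ of a distribution function having a continuous, positive density $f$ on $\mathcal I$;
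- (c) $K$ is a symmetric, Lipschitz probability density vanishing outside $[-1,1]$;
- (d) $J\to\infty$ and $J=o(\log\log n)$.

Condition (b) holds for equally spaced designs, and almost surely for designs sampled independently from $f$.

A sequence $g_n$ has *limiting bias distribution* $P$ if the functions $b_{g_n}$ are uniformly bounded on $\mathcal R$ and $P_{g_n}\to P$ weakly. The thresholds are
$$s_0=0,\qquad s_j=p\Big(1-\frac1{2j}\Big)\quad(j\ge1).$$

**Proposition 4.1.** *Let $P$ have compact support. Then $t_j(P)$ is finite for $j\ge1$, is nonincreasing in $j$, and converges to $t_\infty(P)$. If the support is infinite, then $t_j(P)>t_\infty(P)$ for every finite $j$, so the sequence takes infinitely many values.*

### 4.2. Coverage and width

The first two theorems concern the multiplier $\hat t$ of Section 2.3.

**Theorem 4.1.** *Let $p/2<s\le p$ and $L>0$, and put $\mathcal R_g=\{x\in\mathcal R:|b_g(x)|\le q_\infty(P_g)\}$. Then $\lambda(\mathcal R_g)\ge1-\xi$ and*
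$$\liminf_{n\to\infty}\ \inf_{g\in\mathcal H(s,L)}\ \inf_{x\in\mathcal R_g}\pi_g(x)\ge1-\alpha .$$
*In particular, $\hat t$ is honest over $\mathcal H(s,L)$.*

**Theorem 4.2.** *Suppose that $1\le j<\infty$ and $s_j<s\le p$, or that $j=\infty$ and $s=p$. If $g_n\in\mathcal H(s,L)$ has limiting bias distribution $P$, then $\Pr_{g_n}(\hat t>t)\to0$ for each $t>t_j(P)$.*

### 4.3. Optimality

**Theorem 4.3.** *Let the errors be normal and let $P$ have compact support. Suppose that $0\le j<\infty$ and $0<s<s_{j+1}$, or that $j=\infty$ and $s=p$. There is a finite $L_0$, depending only on $P$ and the model, with the following property. If $L\ge L_0$, $\tilde t$ is honest over $\mathcal H(s,L)$ and $0\le t<t_j(P)$, then some sequence $g_n\in\mathcal H(s,L)$ with limiting bias distribution $P$ satisfies*
$$\liminf_{n\to\infty}\Pr\nolimits_{g_n}(\tilde t>t)>0.$$

Call $t$ *attainable* if some multiplier, honest over $\mathcal H(s,L)$, satisfies $\Pr_{g_n}(\tilde t>t)\to0$ along every sequence in that class with limiting bias distribution $P$. Let $T(s,L,P)$ be the infimum of the attainable values. The three theorems together give our main result.

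**Corollary 4.1.** *For normal errors, compactly supported $P$ and $L\ge L_0$,*
$$T(s,L,P)=\begin{cases}t_j(P),& s_j<s<s_{j+1},\quad j=0,1,2,\ldots,\\ t_\infty(P),& s=p.\end{cases}$$
*The single multiplier $\hat t$ achieves all the finite values.*

At the jump point $s=s_j$ the theorems place $T$ between $t_j(P)$ and $t_{j-1}(P)$; we do not determine it there. Optimality refers to bands centred at $\hat g$, with a deterministic bandwidth. If the multiplier is allowed to vary with $x$, Theorem 4.3 applies to its supremum.

The least favourable functions depend on $n$. For a fixed $g$ with $p$ continuous derivatives, Theorem 4.2 gives the ideal multiplier. Protection against all classes with $s>p/2$ therefore costs nothing asymptotically when the function is in fact smooth.

## Appendix: Proofs

Bounds are asserted for all sufficiently large $n$. The constant $C$ does not depend on $n$, $g$ or $x$, nor, in Sections A.1–A.3, on $j\le J$.

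### A.1. Preliminaries

The empirical distribution functions of the $U_a$ and the $X_i$ differ by $O(J/n)$, so both satisfy (b). Note that $n^{-1/2}\asymp h^{p+1/2}$. Hence an interval of length $\ell\ge h^{9/4}$ contains at most $Cn\ell$ of the $X_i$ and at most $CN\ell$ of the $U_a$. Any $2J$ consecutive design points span at most $Ch^{p+1/2}\log n$. By (d), $h^2\le\ell_1\le\cdots\le\ell_J\le h$.

Consider a local polynomial fit from either design, with bandwidth in $[h^2,h]$. By (b) and integration by parts, its normalised moment matrix converges to $f(x)\{\int u^{i+i'}K(u)\,du\}_{0\le i,i'<p}$. The convergence is uniform in the bandwidth, and in $x$ in a fixed neighbourhood of $\mathcal R$. The limit is positive definite.

Write $\omega_\ell(y)=(N\ell)^{-1}I(|y|\le\ell)$, and let $w_{ja}$ be the weights of $\tilde g_{jk}$. It follows that
$$|w_i(x)|\le C(nh)^{-1}I(|x-X_i|\le h),\qquad |w_{ja}(x)|\le C\omega_{\ell_j}(x-U_a).\tag{A.1}$$
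Both sets of weights have bounded absolute sums and reproduce polynomials of degree less than $p$. Moreover, uniformly on $\mathcal R$,
$$v(x)=h^p\{v_0(x)+o(1)\},\qquad \sum_iw_i(x)(X_i-x)^p=h^p\{\kappa+o(1)\},\tag{A.2}$$
where $v_0$ is a positive multiple of $f^{-1/2}$. The number $-\kappa$ is the value at zero of the monic orthogonal polynomial of degree $p$ for the weight $K$. That polynomial is even and has simple zeros, so $\kappa\ne0$.

By (A.1) and (A.2),
$$|D\varphi(x)|\le Ch^{-p}\sup_{|y-x|\le h}|\varphi(y)|.\tag{A.3}$$
Since $\max_i|w_i(x)|/v(x)\to0$ uniformly, Lindeberg's theorem gives
$$\sup_{g,\ x\in\mathcal R,\ t\ge0}\big|\Pr\nolimits_g\{|\hat g(x)-g(x)|\le t\sigma v(x)\}-\Psi\{t,b_g(x)\}\big|\to0.\tag{A.4}$$

Finally, $\hat\sigma$ differs from its value when $g=0$ by at most $\max_i|g(X_i)-g(X_{i-1})|$. By the law of large numbers, therefore, $\hat\sigma\to\sigma$ in probability, uniformly over each $\mathcal H(s,L)$.

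### A.2. The moment estimators

The bias is not bounded over $\mathcal H(s,L)$ when $s<p$, so we need a bound on relative error.

**Lemma A.1.** *Let $W_1,\ldots,W_{2j}$ be independent random functions on $\mathcal R$, let $\varphi$ be a bounded function, and let $\zeta\le1$. Suppose that $|EW_k-\varphi|\le\zeta$ and $|\operatorname{cov}\{W_k(x),W_k(y)\}|\le\Gamma(x-y)$, where $\|\Gamma\|_r\le\zeta$ for $1\le r\le2j$. Then, for $1\le i\le2j$,*
$$E\Big(\int W_1\cdots W_i-\int\varphi^i\Big)^2\le2\cdot64^j\,\zeta\,\Big(1+\int\varphi^{2j}\Big)^2.$$

*Proof.* Put $M=\int(1+|\varphi|)^{2j}$, so that $1\le M\le4^j(1+\int\varphi^{2j})$. Replacing one factor at a time shows that the mean of $\int W_1\cdots W_i$ is within $2j\zeta M$ of $\int\varphi^i$.

The centred integral is the sum, over nonempty $S\subseteq\{1,\ldots,i\}$, of the uncorrelated variables
$$T_S=\int\prod_{k\in S}(W_k-EW_k)\prod_{k\le i,\ k\notin S}EW_k .$$
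Let $a=|S|$ and $F=(1+|\varphi|)^{i-a}$. By Young's inequality, if $\mu,r\ge1$ and $2/\mu+1/r=2$, then
$$ET_S^2\le\iint F(x)F(y)\Gamma(x-y)^a\,dx\,dy\le\|F\|_\mu^2\,\|\Gamma\|_{ar}^a .$$
Take $(\mu,r)=(2j/(2j-a),\,j/a)$ if $a\le j$, and $(\mu,r)=(2,1)$ otherwise. In both cases $(i-a)\mu\le2j$ and $1\le ar\le2j$, so $ET_S^2\le\zeta M^2$. The mean squared error is thus at most $(4j^2+4^j)\zeta M^2$, and $4j^2\le4^j$. ∎

Now let $g\in\mathcal H(s,L)$ with $p/2<s\le p$. Put
$$\beta=Dg,\qquad \beta_j=D\Big\{\sum_aw_{ja}g(U_a)\Big\},\qquad d_j=\int_{\mathcal R}(\beta_1-\beta_j)^2 .$$
Taylor expansion, (A.1) and (A.3) give
$$\sup_{\mathcal R}|\beta_j-\beta|\le CLh^{-p}\ell_j^s=CLh^{p(s/s_j-1)}(\log n)^s.\tag{A.5}$$
Since $s>1$, the function $g$ is Lipschitz, and so $|EY_{ak}-g(U_a)|\le CLh^{p+1/2}\log n$. Hence $|E\tilde\beta_{jk}-\beta_j|\le CLh^{1/2}\log n$.

The coefficient of $Y_{ak}$ in $\tilde\beta_{jk}(x)$ is $Dw_{ja}(x)$. By (A.1),
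$$|Dw_{ja}(x)|\le Ch^{-p}\{\omega_{\ell_j}(x-U_a)+\omega_{2h}(x-U_a)\}.$$
For $h^2\le\ell\le\ell'\le2h$, using $h^{-2p}/N\le CJh$, we have
$$h^{-2p}\sum_a\omega_\ell(x-U_a)\,\omega_{\ell'}(y-U_a)\le CJ(h/\ell')\,I(|x-y|\le2\ell').$$
If $\ell'\ge\ell_j$ and $1\le r\le2j$, the right-hand side, as a function of $x-y$, has $L_r$ norm at most
$$CJh\,\ell_j^{1/(2j)-1}\le CJ(\log n)^{-1/2}.$$

Thus Lemma A.1 applies to $W_k=\tilde\beta_{jk}$ and $\varphi=\beta_j$, with $\zeta=CJ(\log n)^{-1/2}$. It also applies, with $1$ in place of the lemma's $j$, to $W_k=\tilde\beta_{1k}-\tilde\beta_{jk}$ and $\varphi=\beta_1-\beta_j$. This is because all the lengths $\ell'$ involved are at least $\ell_1$.

Let $\mathcal E$ be the event that, for all $j\le J$ and $i\le2j$,
$$\Big|\hat m_{ji}-\int\beta_j^i\Big|\le\delta\Big(1+\int\beta_j^{2j}\Big),\qquad|\hat d_j-d_j|\le\delta(1+d_j).$$
By Chebyshev's inequality and (d),
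$$\sup_{g\in\mathcal H(s,L)}\Pr\nolimits_g(\mathcal E^c)\le CJ^3\,64^J(\log n)^{-1/4}\to0.\tag{A.6}$$

### A.3. Proof of Theorem 4.1

We have $\lambda(|b_g|\ge u)<\xi$ for each $u>q_\infty(P_g)$. Letting $u$ decrease to $q_\infty(P_g)$ gives $\lambda(\mathcal R_g)\ge1-\xi$.

Since $s>s_1$, (A.5) implies that $\sup|\beta-\beta_1|\le\delta$. On $\mathcal E$, therefore, $\|\beta-\beta_j\|_2\le\delta+d_j^{1/2}\le\hat\rho_j$, and the distribution of $\beta_j$ belongs to $\hat{\mathcal Q}_j$. If $(u,u')$ satisfies (2.2), then
$$\lambda(|\beta|\ge u+u')\le\lambda(|\beta_j|\ge u)+\|\beta-\beta_j\|_2^2/u'^2<\xi .$$
Hence $\hat q\ge\sigma q_\infty(P_g)$ on $\mathcal E$.

Fix $\eta\in(0,\sigma)$ and $x\in\mathcal R_g$. Let $y$ be the minimum of $\sigma'\chi(|\beta(x)|/\sigma')$ over $|\sigma'-\sigma|\le\eta$. On $\mathcal E\cap\{|\hat\sigma-\sigma|\le\eta\}$ we have $\hat t\hat\sigma\ge y$.

For the minimising $\sigma'$, which is not random, $\mathrm N\{\beta(x),\sigma'^2\}$ gives mass $1-\alpha$ to $[-y,y]$. Its total variation distance from $\mathrm N\{\beta(x),\sigma^2\}$ is at most some $e(\eta)$, which does not depend on $\beta(x)$ and tends to zero with $\eta$. By (A.4), (A.6) and the consistency of $\hat\sigma$,
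$$\pi_g(x)\ge1-\alpha-e(\eta)-o(1),$$
uniformly in $g$ and $x\in\mathcal R_g$. Let $\eta\to0$. ∎

### A.4. Proofs of Proposition 4.1 and Theorem 4.2

We use the Richter–Tchakaloff theorem (Schmüdgen, 2017, Theorem 1.24). It states that, given a distribution and finitely many integrable functions, some finitely supported distribution gives those functions the same integrals.

*Proof of Proposition 4.1.* Finiteness follows from Markov's inequality. Monotonicity follows from $P\in\mathcal M_{j+1}(P)\subseteq\mathcal M_j(P)$.

If $0\le u<\inf_{j<\infty}q_j(P)$, choose finitely supported $Q_j\in\mathcal M_j(P)$ with $Q_j(|z|\ge u)\ge\xi$. Each moment of $Q_j$ eventually equals that of $P$, and $P$ is determined by its moments, so $Q_j\to P$ weakly. As $\{|z|\ge u\}$ is closed, $P(|z|\ge u)\ge\xi$. This proves convergence.

Now let $P$ have infinite support, and put $u=q_\infty(P)$, so that $P(|z|\ge u)\ge\xi$. Choose a finitely supported $Q$ that shares this probability and the first $8j+6$ moments with $P$. It has at least $4j+4$ atoms, since otherwise the square of a nonzero polynomial would have zero $P$-integral. One of the sets $\{|z|<u\}$ and $\{|z|>u\}$ therefore contains at least $2j+1$ atoms.

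Move any atoms at $\pm u$ slightly outwards. Then restore the moments of orders $0,\ldots,2j$ by adjusting the weights of $2j+1$ atoms in the set just found. This is possible because the Vandermonde matrix is invertible, and the adjustments are small and sum to zero. We obtain a finitely supported member of $\mathcal M_j(P)$ with mass at least $\xi$ on $\{|z|>u\}$. Thus $q_j(P)>u$. ∎

**Lemma A.2.** *If $1\le j<\infty$ and $u>q_j(P)$, there are $\epsilon>0$ and $\xi'<\xi$ such that $Q(|z|\ge u)\le\xi'$ whenever $\max_{i\le2j}|m_i(Q)-m_i(P)|\le\epsilon$.*

*Proof.* Otherwise there are distributions $Q_k$ whose first $2j$ moments converge to those of $P$, and for which $\liminf Q_k(|z|\ge u)\ge\xi$. They are tight. A subsequential limit $Q$ lies in $\mathcal M_j(P)$, by uniform integrability for $i<2j$ and by Fatou's lemma for $i=2j$. Also $Q(|z|\ge u)\ge\xi$, which contradicts $u>q_j(P)$. ∎

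*Proof of Theorem 4.2.* First let $j$ be finite, and write $P^\sigma$ for $P$ rescaled by $\sigma$. By (A.5), both $\beta_j-\beta$ and $\beta_1-\beta$ tend uniformly to zero. Hence $d_j\to0$ and $\int\beta_j^i\to m_i(P^\sigma)$.

Every $Q\in\hat{\mathcal Q}_j$ satisfies $m_{2j}(Q)\le(\hat m_{j,2j}+\delta)/(1-\delta)$. There are therefore constants $\epsilon_n\to0$ such that, on $\mathcal E$,
$$\hat\rho_j\le\epsilon_n,\qquad \sup_{Q\in\hat{\mathcal Q}_j}\max_{i\le2j}|m_i(Q)-m_i(P^\sigma)|\le\epsilon_n .$$
By Lemma A.2, any fixed $u>\sigma q_j(P)$ and $u'>0$ satisfy (2.2) on $\mathcal E$ for large $n$. The result follows from (A.6), the consistency of $\hat\sigma$ and the continuity of $\chi$.

If $s=p$, this argument applies to every finite $j$, and Proposition 4.1 gives the case $j=\infty$. ∎

### A.5. Proof of Theorem 4.3

Since $t<t_j(P)$, there are $u\ge0$ and $Q\in\mathcal M_j(P)$ with $Q(|z|\ge u)\ge\xi$ and $\Psi(t,u)<1-\alpha$. Choose $\eta>0$ so that
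$$\epsilon_0=1-\alpha-\eta-\Psi\{t+\eta,(u-\eta)_+\}>0 .$$

**Step 1. What honesty forces.** Suppose $g_n\in\mathcal H(s,L)$ has a limiting bias distribution that gives mass greater than $\xi$ to $\{|z|\ge u\}$. Then $\liminf\lambda(|b_{g_n}|>u-\eta)>\xi$. By (2.1), for large $n$ some point of this set has coverage at least $1-\alpha-\eta$.

By (A.4) and the consistency of $\hat\sigma$, that coverage is at most $\Pr_{g_n}(\tilde t>t)+\Psi\{t+\eta,(u-\eta)_+\}+o(1)$. Therefore
$$\liminf_{n\to\infty}\Pr\nolimits_{g_n}(\tilde t>t)\ge\epsilon_0.\tag{A.7}$$

**Step 2. Smooth functions with prescribed bias.** For a bounded, monotone function $\psi$ on $\mathcal I$, let $G_\psi$ be the $p$-fold integral, from $0$, of $p!\,\sigma v_0\psi/\kappa$. Then $G_\psi\in\mathcal H(s,C\sup|\psi|)$ for $s\le p$. By Taylor expansion, (A.1) and (A.2), its standardised bias is bounded by $C\sup|\psi|$ and converges to $\psi$ at continuity points. If $\psi$ is constant, the convergence is uniform.

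This settles the case $j=\infty$. For $0<\tau<1$, let $P_\tau$ be $(1-\tau)P$ plus mass $\tau$ at $u$. Let $\psi$ be its quantile function, extended by constants to $\mathcal I$. Then $G_\psi$ has limiting bias distribution $P_\tau$, and so satisfies (A.7). Its Hölder radius and its bias are bounded in terms of the support of $P$ alone. Letting $\tau=\tau_n\to0$ sufficiently slowly gives the required sequence.

From now on $j$ is finite.

**Step 3. Matching $2j+1$ moments.** Let $R$ be uniform on the points $z_i=u+i$, $0\le i\le2j$, and put $P_\tau=(1-\tau)P+\tau R$. We construct a finitely supported distribution $Q_\tau$ with
$$m_i(Q_\tau)=m_i(P_\tau)\quad(i\le2j+1),\qquad Q_\tau(|z|\ge u)>\xi.\tag{A.8}$$

By the Richter–Tchakaloff theorem we may take $Q$ to be finitely supported. For $1\le k\le 2j+1$ and large $|A|$, let $\nu_{k,A}$ be the signed measure representing the divided difference at $z_0,\ldots,z_{k-1},A$. Its moments of orders $0,\ldots,k-1$ vanish, and its $k$th moment is $1$. It has mass $\prod_{i<k}(A-z_i)^{-1}$ at $A$, and mass $O(1/|A|)$ at each $z_i$. Define
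$$Q'=Q+\{m_{2j}(P)-m_{2j}(Q)\}\nu_{2j,A},\qquad Q''=Q'+d\,\nu_{2j+1,A'},$$
where $d=m_{2j+1}(P)-m_{2j+1}(Q')$, $A>0$ and $A'd\ge0$. If $j=0$, take $Q'=Q$.

The masses added at $A$ and $A'$ are nonnegative. Choosing first $A$ and then $|A'|$ large makes $Q_\tau=(1-\tau)Q''+\tau R$ a probability distribution with the required moments. The corrections have total mass zero and are carried by $\{|z|\ge u\}$. That set therefore has $Q_\tau$-mass at least $(1-\tau)\xi+\tau>\xi$, proving (A.8).

**Step 4. Ripples.** Let $\mu$ be the common mean of $P_\tau$ and $Q_\tau$. Fix $\tau$ so small that $|\mu|\le|m_1(P)|+1$. Since $s<s_{j+1}$, we can choose $\gamma$ with
$$\frac{2j+2}{2j+1}<\gamma<\min\Big(\frac ps,\frac94\Big).$$

Divide $\mathcal R$ into cells $I_a$ of length $\ell=1/\lceil h^{-\gamma}\rceil$, with centres $x_a$. Take smooth functions $0\le\phi_a\le1$, supported inside $I_a$ and equal to $1$ on all but a proportion $1/\log n$ of it. Choose them so that $|\phi_a^{(i)}|\le C(\ell^{-1}\log n)^i$ for $i\le p$. Put
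$$g_\theta=G_\mu-\sigma h^p\sum_a(\theta_a-\mu)v_0(x_a)\phi_a ,$$
where the $\theta_a$ are independent with distribution $\Pi$, equal to either $P_\tau$ or $Q_\tau$.

The second term has Hölder radius $O\{h^p(\ell^{-1}\log n)^s\}=o(1)$. Hence $g_\theta\in\mathcal H(s,L_0)$ for large $n$, with $L_0=C\{|m_1(P)|+1\}+1$.

By (A.2), uniformly in $a$ and $x\in I_a$,
$$b_{g_\theta}(x)=\mu+(\theta_a-\mu)\phi_a(x)-\sum_{a'}(\theta_{a'}-\mu)r_{a'}(x)+o(1),$$
where $r_a(x)=h^pv_0(x_a)v(x)^{-1}\sum_iw_i(x)\phi_a(X_i)$. By (A.1), $|r_a|\le C\ell/h$ and $\sum_a|r_a|\le C$. Thus $|b_{g_\theta}|\le C(1+\max_a|\theta_a|)$, and the sum over $a'$ has mean square $O(\ell/h)=o(1)$.

Applying the law of large numbers to the $\theta_a$ now shows that $P_{g_\theta}\to\Pi$ weakly, in probability. So there are sets $\Theta_n(\Pi)$, with prior probability tending to one, such that every sequence selected from them has limiting bias distribution $\Pi$.

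**Step 5. The two priors cannot be distinguished.** Subtract $G_\mu(X_i)$ from each $Y_i$. Under either mixture, the data in different cells are independent, and data outside $\mathcal R$ do not involve $\theta$.

In cell $a$ a sufficient statistic has the $\mathrm N(\vartheta,1)$ distribution, where
$$\vartheta=(\theta_a-\mu)h^pv_0(x_a)\Big\{\sum_i\phi_a(X_i)^2\Big\}^{1/2}.$$
We have $E\vartheta=0$ and $|\vartheta|\le\epsilon$, with $\epsilon^2=O(h^{2p}n\ell)=O(\ell/h)$.

Let $H_k$ be the Hermite polynomials, which are orthogonal under $\mathrm N(0,1)$ with squared norms $k!$. Relative to $\mathrm N(0,1)$, each mixture has density
$$E\exp(\vartheta y-\vartheta^2/2)=\sum_{k\ge0}E(\vartheta^k)H_k(y)/k!,$$
and by Jensen's inequality this is at least $e^{-\epsilon^2/2}$. In view of (A.8), the chi-squared divergence between the two mixtures, in one cell, is at most
$$e^{\epsilon^2/2}\sum_{k\ge2j+2}4\epsilon^{2k}/k!=O\{(\ell/h)^{2j+2}\}.$$
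Over all $1/\ell$ cells it is at most $\exp\{O(\ell^{2j+1}h^{-2j-2})\}-1$, which tends to zero by the choice of $\gamma$. The total variation distance tends to zero too.

**Step 6. Conclusion.** Result (A.7) holds for every sequence selected from $\Theta_n(Q_\tau)$. The event $\{\tilde t>t\}$ therefore has probability at least $\epsilon_0-o(1)$ under the $Q_\tau$ mixture. By Step 5 the same is true under the $P_\tau$ mixture. Hence some sequence selected from $\Theta_n(P_\tau)$ satisfies (A.7).

For large $n$ this sequence lies in $\mathcal H(s,L_0)$, and its bias is bounded by a constant not depending on $\tau$, because the distributions $P_\tau$ have a common compact support. The number $\epsilon_0$ does not depend on $\tau$ either, and $P_\tau\to P$ as $\tau\to0$. Letting $\tau=\tau_n\to0$ sufficiently slowly completes the proof. ∎

## References

Armstrong, T. B. and Kolesár, M. (2020). Simple and honest confidence intervals in nonparametric regression. *Quant. Econ.* **11** 1–39.

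Armstrong, T. B., Kolesár, M. and Plagborg-Møller, M. (2022). Robust empirical Bayes confidence intervals. *Econometrica* **90** 2567–2602.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39** 1012–1041.

Cai, T. T., Low, M. and Ma, Z. (2014). Adaptive confidence bands for nonparametric regression functions. *J. Amer. Statist. Assoc.* **109** 1054–1070.

Calonico, S., Cattaneo, M. D. and Farrell, M. H. (2018). On the effect of bias estimation on coverage accuracy in nonparametric inference. *J. Amer. Statist. Assoc.* **113** 767–779.

Carpentier, A. (2013). Honest and adaptive confidence sets in $L_p$. *Electron. J. Stat.* **7** 2875–2923.

Genovese, C. and Wasserman, L. (2008). Adaptive confidence bands. *Ann. Statist.* **36** 875–905.

Hall, P. and Horowitz, J. (2013). A simple bootstrap method for constructing nonparametric confidence bands for functions. *Ann. Statist.* **41** 1892–1921.

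Han, Y., Jiao, J. and Mukherjee, R. (2020). On estimation of $L_r$-norms in Gaussian white noise models. *Probab. Theory Related Fields* **177** 1243–1294.

Karlin, S. and Studden, W. J. (1966). *Tchebycheff Systems*. Interscience, New York.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113** 221–253.

Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *Ann. Statist.* **17** 1001–1008.

Low, M. G. (1997). On nonparametric confidence intervals. *Ann. Statist.* **25** 2547–2554.

Nychka, D. (1988). Bayesian confidence intervals for smoothing splines. *J. Amer. Statist. Assoc.* **83** 1134–1143.

Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* **34** 229–253.

Schmüdgen, K. (2017). *The Moment Problem*. Springer, Cham.

Wahba, G. (1983). Bayesian "confidence intervals" for the cross-validated smoothing spline. *J. Roy. Statist. Soc. Ser. B* **45** 133–150.

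Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* **48** 1981–2007.
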